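# Hardness of Exact Analysis of the Age of Information in Multi-Source FCFS Queues with Phase-Type Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors send status updates to their monitors through one first-come first-served (FCFS) server. For Poisson sensors, Inoue and Takine obtained an explicit formula for the mean age of information (AoI), which involves a single root however many sources there are. We show that this tractability is lost when the competing sources are non-Poisson renewal processes with rational transforms. Specifically, fix a non-exponential distribution on $(0,\infty)$ whose Laplace–Stieltjes transform (LST) is a rational function with algebraic coefficients, such as the two-stage Erlang distribution. Let the inter-generation times of the competing sources follow rescaled copies of it. With the rates and service time distributions as input, computing the mean AoI to a given number of bits is #P-hard. This remains true if the observed source is Poisson and, in addition, either all sources have the same service time distribution or all competing sources have the same rate. We also prove, without any complexity assumption, that in the worst case an exact formula needs exponentially many values of the service time LST.

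## I. Introduction

We study a monitoring system in which $K$ sensors share a communication link. Each sensor repeatedly samples its own information source and sends a packet to its monitor, and the packets of all sensors wait in one FCFS queue. The freshness of a monitor is measured by the age of information (AoI) [1], the time since the newest packet it has received was generated. We are interested in the stationary mean AoI $\mathrm E[A]$ of one source, called source 0, and we call the other sources its *competitors*.

The single-source FCFS queue is well understood [1], [2]. The multi-source queue with Poisson sources was studied in [3], [4], and Inoue and Takine [5] solved it for general service times. They obtained

$$
\mathrm E[A]=\mathrm E[D]+\frac{\rho^+}{\lambda_0}+\frac{1-\rho_0-\rho^+}{\lambda_0 f^*_{H_0}(\gamma)},
\qquad
\gamma=\lambda_0+\lambda^+-\lambda^+f^*_{H^+}(\gamma),\quad \gamma>0. \tag{1}
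$$

Here $\lambda_0$, $\rho_0$ and $f^*_{H_0}$ are the rate, the load and the service time LST of source 0, and the superscript $+$ refers to the merged competitors. The mean system delay $\mathrm E[D]$ is given by the Pollaczek–Khinchine formula. As emphasized in [5], formula (1) is hardly more complicated than its single-source version.

It is natural to ask how far this extends. Inoue and Mandjes [6] allow source 0 to be a renewal process, but they keep the competitors Poisson. For phase-type competitors, matrix-analytic methods [7] work on the product of the phase spaces, whose size is exponential in $K$. Queues with superposed renewal input are therefore commonly approximated [8]. This does not show that a compact exact formula is impossible. Counting hardness is known for loss networks [9], overflow probabilities [10] and stochastic parallel-machine scheduling [11]. However, we know of no such result for the stationary mean AoI, or even the mean delay, of a single FCFS queue with phase-type renewal sources.

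This paper proves such lower bounds. We fix a non-exponential distribution on $(0,\infty)$ whose LST is rational with algebraic coefficients, and let the competitors use rescaled copies of it. With rates and service time distributions as input, computing $\mathrm E[A]$ to a given number of bits is then #P-hard (Theorem 1). The same holds for $\mathrm E[A]-\mathrm E[D]$, the counterpart of the last two terms of (1) (Corollary 2). We also show unconditionally that the single value $f^*_{H_0}(\gamma)$ in (1) must in the worst case be replaced by exponentially many values. For $d$-stage Erlang competitors with $d\ge2$, the number needed is $\Omega(d^{K-1}/K^2)$ (Theorem 2), within a polynomial factor of the size of their joint phase space.

The proofs use the classical light-traffic expansion [12], [13], the double transform on which [5] is based, and polynomial interpolation in the manner of Valiant [14]. The new step is to choose the service times so that only one pattern of arrivals survives in a high-order term of the expansion. In this pattern, each competitor sends one packet before a packet of source 0 and one after it. The sum over the orders of the earlier packets then encodes a permanent.

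Section II describes the model and the computational problem. Section III proves the lower bounds, and Section IV concludes. The bookkeeping of numerical precision is left to the appendix.

## II. Model

For a non-negative random variable $Y$, we write $f_Y^*(s)=\mathrm E[e^{-sY}]$ for its LST and for the meromorphic continuation of the LST. Let $\mathcal R$ be the class of distributions on $(0,\infty)$ with mean one whose LST is a rational function with algebraic coefficients. Up to scaling, $\mathcal R$ contains every phase-type distribution on $(0,\infty)$ with rational parameters.

Fix random variables $X_0$ and $X$ with distributions in $\mathcal R$. There are $K=m+1$ sources, and $M=\{1,\dots,m\}$ is the set of competitors. The sources generate packets according to independent stationary renewal processes. Inter-generation times are distributed as $X_0/\lambda_0$ for source 0 and as $X/\lambda_k$ for source $k\in M$. For $T\subset M$ we put $\lambda(T)=\sum_{k\in T}\lambda_k$, and we write $\lambda^+=\lambda(M)$.

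All packets join one FCFS queue with an infinite buffer. The service times of source $k$ are i.i.d. copies of $H_k\ge0$, independent of everything else. We assume that the total load $\sum_k\lambda_k\mathrm E[H_k]$ is less than one and that the system is stationary. Let $A$, $D$ and $W$ denote the AoI, the system delay and the waiting time of source 0. When $X_0$ and $X$ are exponential, this is the model of [5].

It suffices for our purposes to consider service times on a grid $\{0,\delta,\dots,L\delta\}$. We define the problem $\mathrm{AoI}(X_0,X)$ as follows.

- *Input:* positive integers $\lambda_0,\dots,\lambda_m$, $1/\delta$, $L$ and $B$ in unary, and rational probabilities $\mu_{k,l}=\Pr(H_k=l\delta)$, $1\le l\le L$, in binary. The remaining probability is at zero.
- *Output:* a rational number within $2^{-B}$ of $\mathrm E[A]$.

The distributions of $X_0$ and $X$ are not part of the input. Hardness refers to polynomial-time Turing reductions.

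## III. Lower Bounds for Exact Analysis of the Mean AoI

We begin with a known relation.

**Lemma 1** ([1]). *Let $G$ be the inter-generation time that precedes a packet of source 0 with system delay $D$. Then $\mathrm E[A]=\lambda_0(\mathrm E[G^2]/2+\mathrm E[GD])$. Equivalently,*

$$
\mathrm E[A]=\frac{\mathrm E[X_0^2]}{2\lambda_0}+\mathrm E[H_0]+\tilde{\mathrm E}[W], \tag{2}
$$

*where $\tilde{\mathrm E}[\,\cdot\,]=\lambda_0\mathrm E[G\,\cdot\,]$ is the expectation under which $G$ is length-biased.*

Let $u$ and $u_0$ be the renewal densities of $X$ and $X_0$. Let $\tilde u_0$ be the renewal density of $X_0$ when the first interval is length-biased. Their Laplace transforms are, in this order,

$$
\frac{f_X^*(s)}{1-f_X^*(s)},\qquad
\frac{f_{X_0}^*(s)}{1-f_{X_0}^*(s)},\qquad
\frac{-(f_{X_0}^{*})'(s)}{1-f_{X_0}^*(s)} .
$$

These are strictly proper rational functions with a simple pole at 0 and all other poles in $\operatorname{Re}s<0$. Each density is therefore bounded and has the form $\sum_\theta p_\theta(t)e^{-\theta t}$, with finitely many non-zero polynomials $p_\theta$. We call these $\theta$ its *exponents*. Let $\Theta$ be the set of exponents of $u$, and let $\Theta_0$ be the set of exponents of $u_0$ or $\tilde u_0$. Both sets contain 0.

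**Remark 1.** The number $d=|\Theta|$ is the number of distinct complex solutions of $f_X^*(s)=1$. For an Erlang distribution it is the number of stages. We have $d=1$ exactly when $u\equiv1$, that is, when $X$ is exponential. In contrast, $\tilde u_0$ always has a non-zero exponent, because its transform is the logarithmic derivative of $1-f^*_{X_0}$. If $-\theta$ is a pole of $f^*_{X_0}$, then $\theta\ne0$ is an exponent of $\tilde u_0$ but not of $u_0$.

We next expand $\tilde{\mathrm E}[W]$ in the variables $\mu=(\mu_0,\dots,\mu_m)$, where $\mu_k=(\mu_{k,1},\dots,\mu_{k,L})$. We allow complex values and put $\|\mu\|=\max_k\sum_l|\mu_{k,l}|$. Let $\nu_k$ be the measure with mass $\mu_{k,l}$ at $l\delta$ and mass $-\sum_l\mu_{k,l}$ at 0. Its transform is

$$
a_k(s)=\sum_{l=1}^L\mu_{k,l}\,(e^{-sl\delta}-1). \tag{3}
$$

Thus $a_k$ can be any polynomial in $e^{-\delta s}$ of degree at most $L$ that vanishes at $s=0$. For a genuine distribution, $a_k=f^*_{H_k}-1$.

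Consider $n$ packets generated before the observed one, placed in positions $1,\dots,n$ from the oldest to the newest. The packet in position $i$ has source label $\kappa_i$ and service time $x_i$. It is generated $t_i=g_i+\dots+g_n$ time units before the observed packet. If no other packets were present, the waiting time would be $V_n$, where

$$
V_0=0,\qquad V_i=(V_{i-1}+x_i-g_i)^+ .
$$

Under $\tilde{\mathrm E}$, the factorial moment density $\varphi_\kappa(g)$ of such packets is a product with one factor for each position $i$:

- If $\kappa_i=k\in M$, the factor is $\lambda_ku(\lambda_k(t_i-t_j))$, where $j$ is the next position with label $k$. If there is no such position, the factor is $\lambda_k$.
- If $\kappa_i=0$, the factor is $\lambda_0u_0(\lambda_0(t_i-t_j))$, where $j$ is the next position with label 0. If there is no such position, the factor is $\lambda_0\tilde u_0(\lambda_0t_i)$.

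We define a homogeneous polynomial of degree $n$ by

$$
P_n(\mu)=\sum_{\kappa\in\{0,\dots,m\}^n}\int_{\mathbb R_+^n}\varphi_\kappa(g)\int V_n\prod_{i=1}^n\nu_{\kappa_i}(\mathrm dx_i)\,\mathrm dg. \tag{4}
$$

Let $h=L\delta$ and $\Lambda=\bar u\,(\lambda_0+\lambda^+)$, where $\bar u\ge1$ is an integer that bounds $u$, $u_0$ and $\tilde u_0$. The next lemma is a factorial moment expansion [12], [13] with an explicit bound.

**Lemma 2.** *Suppose that $12\Lambda h\le1$. For all complex $\mu$,*

$$
|P_n(\mu)|\le nh\,2^{-n}\|\mu\|^n\le\|\mu\|^n. \tag{5}
$$

*If $\mu$ describes probability distributions, then $\tilde{\mathrm E}[W]=\sum_{n\ge1}P_n(\mu)$.*

*Proof.* We have $V_n=\max_i(x_i+\dots+x_n-t_i)^+\le nh$. If $t_1\ge nh$, then $V_n$ does not depend on $x_1$. The inner integral in (4) then vanishes, since $\nu_{\kappa_1}$ has total mass zero. The region $t_1<nh$ has volume $(nh)^n/n!\le(eh)^n$, and $\sum_\kappa\varphi_\kappa\le\Lambda^n$. Hence $|P_n(\mu)|\le nh(2e\Lambda h\|\mu\|)^n$, which gives (5).

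For a finite set $S$ of earlier packets, let $W(S)$ be the waiting time when only $S$ is present, and let

$$
\Delta W(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}W(S').
$$

Let $S_t$ be the set of packets generated in the last $t$ time units. By Loynes' construction, $W(S_t)=\sum_{S\subset S_t}\Delta W(S)$ increases to $W$ as $t\to\infty$.

Deleting a packet has the same effect as setting its service time to zero. Given the generation times and labels, the mean of $\Delta W(S)$ is therefore the inner integral in (4). For $|S|=n$ we also have $|\Delta W(S)|\le2^nnh\,\mathbf 1\{t_1<nh\}$. The estimate above then gives $\tilde{\mathrm E}\sum_S|\Delta W(S)|<\infty$, and dominated convergence completes the proof. ∎

To evaluate (4), take $n\ge2$ measures $\nu^{(1)},\dots,\nu^{(n)}$ whose transforms $b_1,\dots,b_n$ have the form (3), and define

$$
J(z)=\int_{\mathbb R_+^n}e^{-z\cdot g}\int V_n\prod_{i=1}^n\nu^{(i)}(\mathrm dx_i)\,\mathrm dg,\qquad z\in\mathbb C^n.
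$$

The inner integral has compact support in $g$, so $J$ is entire. Inserting a polynomial $\pi(g)$ in the integrand gives $\pi(-\partial)J(z)$. For a set $I\subset\{1,\dots,n\}$ containing $n$, we write $I(i)=\min\{j\in I:j\ge i\}$.

**Lemma 3.** *(i) Put $z_0=0$. If $z_0,z_1,\dots,z_n$ are distinct, then*

$$
J(z)=\frac1{z_n}\sum_{I\ni n}(-1)^{|I|}\prod_{i=1}^n\frac{b_i(z_{I(i)})}{z_{i-1}-z_{I(i)}}. \tag{6}
$$

*(ii) Let $z\in\mathbb C^n$ be arbitrary and let $R\ge n+2$. Call $I$ negligible if some $b_i$ has a zero of order at least $R$ at $z_{I(i)}$. If every $I$ is negligible, then all derivatives of $J$ of order at most $R-n-2$ vanish at $z$.*

*Proof.* (i) By analytic continuation, we may assume that $z_1,\dots,z_n$ are positive. For $s>0$, let $v_0(s)=1$ and

$$
v_i(s)=\int_{\mathbb R_+^i}e^{-z_1g_1-\dots-z_ig_i}\int e^{-sV_i}\prod_{j\le i}\nu^{(j)}(\mathrm dx_j)\,\mathrm dg .
$$

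Direct integration gives

$$
\int_0^\infty e^{-z_ig}e^{-s(x-g)^+}\mathrm dg=\frac{1}{z_i-s}\Big\{e^{-sx}-\frac{s}{z_i}e^{-z_ix}\Big\},
$$

which is the double transform used in [5] for a queue without arrivals. With $w_i(s)=-v_{i-1}(s)b_i(s)/s$, it yields $v_i(s)=-s\{w_i(s)-w_i(z_i)\}/(z_i-s)$. Hence

$$
w_1(s)=\frac{b_1(s)}{z_0-s},\qquad w_{i+1}(s)=\frac{b_{i+1}(s)}{z_i-s}\{w_i(s)-w_i(z_i)\}.
$$

Every $w_i$ is entire. Moreover $w_n(0)=0$, because $n\ge2$ and $b_n(0)=0$. Thus $J(z)=-v_n'(0)=-w_n(z_n)/z_n$. Unrolling the recursion gives (6), where $I\setminus\{n\}$ records the steps at which the term $-w_i(z_i)$ is chosen.

(ii) Take $y\in\mathbb C^n$ with distinct non-zero coordinates, and apply (6) at $z+\varepsilon y$. For small $\varepsilon>0$, each of the $n+1$ denominators has modulus at least a constant times $\varepsilon$. Hence $J(z+\varepsilon y)=O(\varepsilon^{R-n-1})$. Such $y$ are dense, so all Taylor terms of lower degree vanish. ∎

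We now isolate the arrival pattern described in the introduction. Let $n=2m+1$ with $m\ge1$, and let

$$
Z=\Big\{\sum_{k=0}^m\lambda_k\theta_k' :\ \theta'_0\in\Theta_0,\ \theta'_1,\dots,\theta'_m\in\Theta\Big\}. \tag{7}
$$

Choose a non-zero exponent $\theta_0$ of $\tilde u_0$ and non-zero $\theta_1,\dots,\theta_m\in\Theta$. This is the step that requires $X$ to be non-exponential. Put

$$
\omega_k=\lambda_k\theta_k,\qquad \omega(T)=\sum_{k\in T}\omega_k,\qquad \zeta=\omega_0+\omega(M).
$$

Let $c_kt^{r_k}e^{-\omega_kt}$ be the term of highest degree with exponent $\omega_k$ in $\lambda_k^2u(\lambda_kt)$ if $k\in M$, and in $\lambda_0\tilde u_0(\lambda_0t)$ if $k=0$. Put $r=r_0+\dots+r_m$. Fix an integer $R\ge n(\bar r+1)+2$, where $\bar r$ is the largest degree of any $p_\theta$ in the three densities.

Besides $\mu$, we use a *probe* $\mu_*\in\mathbb C^L$, whose transform $a_*$ is defined as in (3). We impose four conditions.

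- **(C1)** The point $\zeta$ has only one representation in (7).
- **(C2)** $\omega(T)\neq0$ for non-empty $T\subset M$, and $\omega(T)\ne\omega_0+\omega(T')$ for all $T,T'\subset M$.
- **(C3)** $a_*$ vanishes to order exactly $r$ at $\zeta$, and to order at least $R$ at every other point of $Z$.
- **(C4)** $a_0,\dots,a_m$ vanish to order at least $R$ at $\omega_0+\omega(T)$ for every non-empty $T\subset M$, and $a_k(\omega_0)=1$ for $k\in M$.

A *chain* is a sequence of sets $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_j=M$ of any length $j$.

**Lemma 4.** *Assume (C1)–(C4). Let $\mu'=(\mu_*,0,\dots,0)$, or let $m\ge2$ and $\mu'=(\mu_*,\dots,\mu_*)$. Then*

$$
\frac{\mathrm d}{\mathrm dy}P_{2m+1}(\mu+y\mu')\Big|_{y=0}
=C\sum_{\rm chains}(-1)^j\prod_{i=1}^j\ \prod_{k\in T_i\setminus T_{i-1}}a_k(\omega(T_i)), \tag{8}
$$

*where $C=(-1)^{m+r+1}a_*^{(r)}(\zeta)\prod_{k=0}^m(c_k/\omega_k^2)\neq0$.*

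*Proof.* Differentiating (4) places the probe in one position. Every other position $i$ carries $a_{\kappa_i}$. Split each factor of $\varphi_\kappa$ according to its exponents. The left-hand side of (8) becomes a sum of terms $\pi(-\partial)J(z)$ with $\deg\pi\le n\bar r\le R-n-2$. Each source has at most one factor that involves a given $g_i$, so every $z_i$ lies in $Z$.

By Lemma 3(ii), we need only consider terms that have a non-negligible set $I$. By (C3), some $i\in I$ then satisfies $z_i=\zeta$. By (C1), every source $k$ has a factor that involves $g_i$ and carries the exponent $\omega_k$. Thus each competitor occupies a position at most $i$ and a position greater than $i$, and source 0 occupies a position at most $i$. These are all $2m+1$ positions, so $i=m+1$.

Since $m+1\in I$ and $z_{m+1}=\zeta$, condition (C4) forces the probe into position $m+1$. It also forces $m\in I$, since otherwise position $m$ would be evaluated at $\zeta$.

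We claim that $\kappa_{m+1}=0$. For the first choice of $\mu'$ this holds because only source 0 carries the probe. For the second choice, $\kappa_{m+1}=k\in M$ would give $z_m=\omega_0+\omega(M\setminus\{k\})$. Since $m\ge2$, the set $I$ would then be negligible by (C4).

The labels are therefore $\sigma(1),\dots,\sigma(m),0,\tau(1),\dots,\tau(m)$ for permutations $\sigma$ and $\tau$ of $M$. For $1\le i\le m$,

$$
z_i=\omega_{\sigma(1)}+\dots+\omega_{\sigma(i)},\qquad
z_{m+i}=\omega_0+\omega_{\tau(i)}+\dots+\omega_{\tau(m)},\qquad z_n=\omega_0 .
$$

By (C4), $I$ contains none of $m+2,\dots,n-1$. Hence $I=I'\cup\{m+1,n\}$ with $m\in I'\subset\{1,\dots,m\}$.

By (C2), the points $0,z_1,\dots,z_n$ are distinct, so every summand of (6) is analytic near $z$. The polynomial $\pi$ now has degree $r<R$, and $\pi(-\partial)$ annihilates the negligible summands at $z$. Each remaining summand contains the factor $a_*(z_{m+1})$, which vanishes to order $r$. Only the monomial $g_{m+1}^r$ of $\pi$ therefore contributes. Its coefficient is $\prod_kc_k$, because $g_{m+1}$ is part of the interval in each of the $m+1$ non-constant factors of $\varphi_\kappa$.

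The contribution of $(\sigma,\tau,I')$ is thus

$$
\frac{(-1)^{r+1}a_*^{(r)}(\zeta)\prod_{k=0}^m c_k}{\omega_0^2}\;
(-1)^{|I'|}\prod_{i=1}^m\frac{a_{\sigma(i)}(z_{I(i)})}{z_{i-1}-z_{I(i)}}\;
\prod_{i=1}^m\frac1{\omega_{\tau(i)}+\dots+\omega_{\tau(m)}} .
$$

For any non-empty $S\subset M$, summing over the orderings $(k_1,\dots,k_p)$ of $S$ gives

$$
\sum\prod_{i=1}^p\frac1{\omega_{k_i}+\dots+\omega_{k_p}}=\prod_{k\in S}\frac1{\omega_k}. \tag{9}
$$

This follows by induction on $p$, grouping the orderings by $k_1$. By (9), the sum over $\tau$ equals $\prod_{k\in M}\omega_k^{-1}$.

A pair $(\sigma,I')$ is the same as a chain together with an ordering of each $T_i\setminus T_{i-1}$. We also have $z_{i-1}-z_{I(i)}=-(\omega_{\sigma(i)}+\dots+\omega_{\sigma(I(i))})$. Applying (9) to each $T_i\setminus T_{i-1}$ gives a further factor $(-1)^m\prod_{k\in M}\omega_k^{-1}$, and (8) follows. ∎

The values $a_k(\omega(T))$ in (8) can be prescribed by interpolation, and the left-hand side can be recovered from mean AoIs of genuine systems. This leads to the next lemma, which is proved in the appendix.

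**Lemma 5.** *Suppose that $X$ is not exponential. Let positive integers $\lambda_1,\dots,\lambda_m$ ($m\ge2$) and $B$ be given in unary, together with rational numbers $\alpha_{k,l}$ ($k\in M$, $1\le l\le\lambda^+$). Then*

$$
\Phi=\sum_{\rm chains}(-1)^j\prod_{i=1}^j\ \prod_{k\in T_i\setminus T_{i-1}}\alpha_{k,\lambda(T_i)}
$$

*can be computed to within $2^{-B}$ in polynomial time with an oracle for $\mathrm{AoI}(X_0,X)$. Every query has competitor rates $\lambda_1,\dots,\lambda_m$ and total load at most $1/12$. If $\alpha_{k,l}$ does not depend on $k$, then in every query all $m+1$ sources have the same service time distribution.*

We use two known results on counting the perfect matchings of a bipartite graph. First, the problem is #P-hard [15]. Second, assume the counting exponential-time hypothesis (#ETH). Then there are $\varepsilon,c>0$ such that the problem cannot be solved in time $O(2^{\varepsilon v})$ on graphs with $v$ vertices and at most $cv$ edges [16, Theorem 1.1].

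**Theorem 1.** *Let $X_0$ and $X$ have distributions in $\mathcal R$, and suppose that $X$ is not exponential. Then $\mathrm{AoI}(X_0,X)$ is #P-hard. This holds for total load at most $1/12$ and under either one of the following restrictions:*

*(a) all competitors have rate one;*

*(b) all $K$ sources have the same service time distribution.*

*Under #ETH, there is $\varepsilon>0$ such that neither restricted problem can be solved in time $2^{\varepsilon K}$ times a polynomial in the input length.*

*Proof.* Take a bipartite graph with $\ell\ge2$ vertices on each side, $q$ edges and no isolated vertex. Let $\Pi$ be its number of perfect matchings. There are at most $m^m$ chains, and in both cases we put $\xi=1/(4m^m)$.

(a) Let $m=\ell$ and $\lambda_1=\dots=\lambda_m=1$. Put $\alpha_{k,l}=\xi^l$ if left vertex $k$ is adjacent to right vertex $l$, and $\alpha_{k,l}=0$ otherwise. A chain contributes either zero or, up to sign, $\xi$ raised to the power $\sum_i|T_i|\,|T_i\setminus T_{i-1}|$.

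This power is at least $m(m+1)/2$, with equality exactly when the chain adds one element at a time. Such chains are permutations, and those with a non-zero contribution are the perfect matchings. Hence

$$
\big|(-1)^m\xi^{-m(m+1)/2}\,\Phi-\Pi\big|\le m^m\xi=\tfrac14 ,
$$

and Lemma 5 gives $\Pi$ by rounding.

(b) We encode the graph in the rates. The marks below play the role of the actual and dummy elements in the partition reductions of Garey and Johnson [17].

Give each vertex as many competitors as its degree, and mark one of them. Thus $m=2q$. A competitor of left vertex $i\in\{1,\dots,\ell\}$ has offset $3i+1$ if marked and $3i$ otherwise. A competitor of right vertex $j\in\{1,\dots,\ell\}$ has offset $9\ell j-1$ if marked and $9\ell j$ otherwise. Let $U$ be one plus the sum of all offsets. The rate of a competitor is $U$ plus its offset, and the *target* of an edge $(i,j)$ is $2U+3i+9\ell j$.

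Two rates add up to the target of $(i,j)$ exactly when the two competitors belong to $i$ and $j$ and are both marked or both unmarked. To see this, note the following.

- Two left offsets sum to at most $6\ell+2$, which is too small.
- Two right offsets sum to $0$, $-1$ or $-2$ modulo $9\ell$, whereas $3\le 3i\le3\ell$.
- For one left and one right offset, reduction modulo 3 shows that the marks agree. The sum then determines both vertices.

Order the edges, and let $s_t$ be the sum of the first $t$ targets. The contributions of the marks to $\lambda^+$ cancel, so $s_q=\lambda^+$. By the choice of $U$, the equality $\lambda(T)=s_t$ implies $|T|=2t$. For every $k$, put $\alpha_{k,s_t}=\xi^t$ for $1\le t\le q$, and $\alpha_{k,l}=0$ for all other $l$.

A chain contributes only if every $\lambda(T_i)$, $i\ge1$, lies in $\{s_1,\dots,s_q\}$. Its contribution is then $\pm\xi^{\sum_kt(k)}$, where $s_{t(k)}$ is the total rate of the first set that contains $k$. At most $2t$ competitors satisfy $t(k)\le t$, so

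$$
\sum_kt(k)=\sum_{t=0}^{q-1}|\{k:t(k)>t\}|\ge q(q+1).
$$

Equality holds exactly when the chain passes through every $s_t$.

Such a chain partitions the competitors into pairs, one for each edge, whose rates add up to the target of that edge. The edges that receive marked pairs form a perfect matching. Each perfect matching arises from $\prod_v(\deg v-1)!$ chains, where $v$ runs over all vertices. Hence

$$
\Big|(-1)^q\xi^{-q(q+1)}\,\Phi-\Pi\prod_v(\deg v-1)!\Big|\le\tfrac14 ,
$$

and Lemma 5 again gives $\Pi$.

The two reductions use $K=\ell+1$ and $K=2q+1$ sources, respectively. This proves the last assertion. ∎

**Remark 2.** The service times in the queries have a large atom at zero. The model of [5] allows this, but it is not essential. Choose $\delta$ so that $24\Lambda h\le1$, and add $\varepsilon\in(0,h]$ to every service time. The waiting time is a supremum of non-decreasing affine functions of $\varepsilon$, so it is non-decreasing and convex. By Lemma 2, $\tilde{\mathrm E}[W]\le4h$ at $\varepsilon=h$. Hence $\mathrm E[A]$ changes by at most $5\varepsilon$. An exponentially small shift, written in binary, therefore does not affect the reductions.

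**Corollary 1.** *Let $X$ have a distribution in $\mathcal R$. Then $\mathrm{AoI}(X,X)$ is solvable in polynomial time if $X$ is exponential, and it is #P-hard otherwise.*

*Proof.* In view of Theorem 1, only the exponential case remains. The root $\gamma\in[\lambda_0,\lambda_0+\lambda^+]$ in (1) can be found by bisection. Since $\gamma\le\lambda_0+\rho^+\gamma$, we have $\gamma\mathrm E[H_0]\le1$, and Jensen's inequality gives $f^*_{H_0}(\gamma)\ge e^{-1}$. Thus (1) can be evaluated to $B$ bits in polynomial time. ∎

**Corollary 2.** *Theorem 1 also holds with $\mathrm E[A]-\mathrm E[D]$ in place of $\mathrm E[A]$. If $X_0$ is not exponential either, it holds for $\mathrm E[D]$ and for the mean peak AoI $\mathrm E[D]+1/\lambda_0$.*

*Proof.* We have $\mathrm E[D]=\mathrm E[H_0]+\mathrm E[W]$, and Lemma 2 holds for $\mathrm E[W]$ with $u_0$ in place of $\tilde u_0$. In the expansion of $\tilde{\mathrm E}[W]-\mathrm E[W]$, the function $\tilde u_0$ is replaced by $\tilde u_0-u_0$, and the bound (5) is doubled. The terms without label 0 cancel, and they do not contribute to (8) in any case.

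Apart from (5), Lemmas 4 and 5 use only that the function in this role has its exponents in $\Theta_0$ and that one of them is non-zero. By Remark 1, this is always true of $\tilde u_0-u_0$. It is true of $u_0$ when $X_0$ is not exponential. ∎

We finally turn to a bound that needs no complexity assumption. Consider a system with service times on a grid. We say that *$N$ transform values suffice* for it if there are points $s_1,\dots,s_j\in\mathbb C$ and positive integers $N_1,\dots,N_j$ with sum at most $N$ that have the following property. The mean AoI is unchanged whenever the distribution of $H_0$ is replaced by a sufficiently close distribution on the same grid with the same values of

$$
(f^*_{H_0})^{(p)}(s_i),\qquad 1\le i\le j,\quad 0\le p<N_i .
$$

The points may depend on the whole system, as the roots of a characteristic equation do. By (1), four values suffice for every system of Poisson sources: three at 0 and one at $\gamma$.

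**Theorem 2.** *Let $X_0$ and $X$ have distributions in $\mathcal R$, and suppose that $f_X^*(s)=1$ has $d\ge2$ distinct complex solutions. For every $K\ge2$, there is a system with $K$ sources, service times on a grid and total load at most $1/12$, for which $N$ transform values suffice only if*

$$
2N+1\ge\frac{d^{K-1}-1}{K^2-1}. \tag{10}
$$

*Proof.* Choose positive integer rates such that all representations in (7) give distinct points. This excludes only finitely many proper linear subspaces. Fix $\theta_0$ and $R$ as before, and let $L=2R|Z|$. Choose $\delta$ so small that $12\Lambda h\le1$ and the numbers $e^{-\delta z}$, $z\in Z$, are distinct.

The *rank* of a sequence $\Gamma(0),\dots,\Gamma(L)$ will mean the rank of the Hankel matrix $(\Gamma(i+i'))_{0\le i,i'\le L/2}$. Rank is subadditive, and an upper bound on it is preserved under limits.

For $1\le j\le m$, let $\mathcal L_j$ be the part of $P_{2j+1}$ that is linear in $\mu_0$. We regard it as a linear functional of $a_0$ that depends polynomially on $\mu_+=(\mu_1,\dots,\mu_m)$. By Lemma 3(ii), it annihilates every $a_0$ that vanishes to order $R$ on $Z$. It is therefore a linear combination of the values $a_0^{(p)}(z)$ with $z\in Z$ and $p<R$. Applying it to $a_0(s)=e^{-sl\delta}-1$ gives a sequence

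$$
\Gamma_j(l)=\sum_{z\in Z}\pi_{j,z}(l)\,e^{-\delta zl},\qquad 0\le l\le L,
$$

where the $\pi_{j,z}$ are polynomials of degree less than $R$. By Kronecker's theorem [18, Ch. XV], its rank is the sum of $1+\deg\pi_{j,z}$ over the non-zero $\pi_{j,z}$.

Take $S\subset M$ with $|S|=j$, and non-zero $\theta_k\in\Theta$ for $k\in S$. The subsystem formed by source 0 and $S$ satisfies (C1) and (C2), with $\zeta=\omega_0+\omega(S)$. By Hermite interpolation in $e^{-\delta s}$, choose a probe that satisfies (C3) on all of $Z$. For $k\in S$, choose $a_k$ that satisfies (C4) for the subsystem, with $a_k(\omega(S))=1$ and $a_k(\omega(T))=0$ for $T\subsetneq S$. Set all other $a_k$ to zero. Only the chain $\emptyset\subsetneq S$ contributes to (8), so $\mathcal L_j(a_*)=-C\ne0$.

Thus $\mathcal L_j(a_*)$ is a non-zero polynomial in $\mu_+$. There are finitely many choices of $j$, $S$ and $(\theta_k)_{k\in S}$. We can therefore fix a positive $\mu_+$ of norm less than one at which none of these polynomials vanishes. For each choice we then have $\pi_{j,\zeta}\ne0$, and distinct choices give distinct $\zeta$. Hence

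$$
\operatorname{rank}\Gamma_j\ge\binom mj(d-1)^j. \tag{11}
$$

Consider the systems $(\mu_0,y\mu_+)$, where $0<y<1$ and $\mu_0$ is positive with sum less than one. Suppose that $N$ transform values suffice for each of them. Put $\Gamma(0)=0$ and $\Gamma(l)=\partial\mathrm E[A]/\partial\mu_{0,l}$ for $l\ge1$.

The gradient annihilates every real direction that preserves the transform values. Hence $\Gamma$ lies in the span of the sequences $l^pe^{-\delta s_il}$ with $p<N_i$, their complex conjugates, and the constant sequence. This space is shift-invariant and has dimension at most $2N+1$, so $\operatorname{rank}\Gamma\le2N+1$.

By (2) and (5), $\mathrm E[A]$ extends analytically to $\|\mu\|<2$. The rank bound therefore persists at $\mu_0=0$ for $0\le y<1$. There, $\Gamma_j$ is the coefficient of $y^{2j}$ in $\Gamma$. It is a limit of finite differences of order $2j$, each of which combines $2j+1$ sequences. Hence

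$$
\operatorname{rank}\Gamma_j\le(2j+1)(2N+1).
$$

Combining this with (11) and summing over $j=1,\dots,m$ gives $d^m-1\le(K^2-1)(2N+1)$, which is (10). So if $N$ is the largest non-negative integer that violates (10), then $N$ values fail to suffice for some system in this family, and so does every smaller number. If there is no such integer, there is nothing to prove. ∎

## IV. Conclusion

We determined how far the tractability of the mean AoI formula of Inoue and Takine extends among renewal sources whose inter-generation times are rescaled copies of one distribution in $\mathcal R$. The exponential case is solvable in polynomial time, and every other case is #P-hard. Among the competitors, differences in either the rates or the service time distributions are enough to cause this. The single root in the Poisson formula also gives way, unconditionally, to exponentially many transform values in the worst case.

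These results concern exact evaluation, that is, computation in time polynomial in the number of bits requested. They do not exclude good approximations of fixed accuracy. They also use the freedom to choose the service time distributions. The cases of exponential or deterministic service times remain open, as does the case of periodic competitors, whose inter-generation time distribution is not in $\mathcal R$.

## Appendix

We prove Lemma 5. Constants may depend on $X_0$ and $X$, and "poly" denotes a polynomial in the input length.

*Exponents.* Let $\theta\in\Theta$ have maximal modulus, so that $\theta\neq0$, and take $\theta_1=\dots=\theta_m=\theta$. Let $\theta_0$ be a non-zero exponent of $\tilde u_0$. Choose an integer $\lambda_0=O(\lambda^+)$ such that distinct points of $\lambda_0\Theta_0$ are at least $(2\lambda^++1)|\theta|$ apart. The points $l\theta$ and $\omega_0+l\theta$, $0\le l\le\lambda^+$, are then at least $|\theta|$ apart. Since $\omega(T)=\lambda(T)\theta$, condition (C2) holds.

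Let $Z'$ be the list of all sums

$$
\lambda_0\theta_0'+\sum_{\theta'\in\Theta}l_{\theta'}\theta',
$$

where $\theta_0'\in\Theta_0$ and the $l_{\theta'}$ are non-negative integers with sum $\lambda^+$. This list has at most $|\Theta_0|(\lambda^++1)^d$ entries. It contains $Z$ and the points just mentioned.

The entry with $\theta_0'=\theta_0$ and $l_\theta=\lambda^+$ equals $\zeta$. Every other entry is at least a positive constant away from $\zeta$. If $\theta_0'\ne\theta_0$, this follows from the choice of $\lambda_0$. If $\theta_0'=\theta_0$, it follows because $\operatorname{Re}(\theta'/\theta)<1$ for every $\theta'\in\Theta\setminus\{\theta\}$. In particular, (C1) holds.

*Transforms.* Write $e_s=e^{-\delta s}$. For $k\in M$, define

$$
a_*(s)=(e_s-e_\zeta)^r\prod_{z\in Z',\,z\ne\zeta}(e_s-e_z)^R,\qquad
a_k(s)=Q_k(e_s)\prod_{l=1}^{\lambda^+}(e_s-e_{\omega_0+l\theta})^R,
$$

with $R=n(\bar r+1)+2$. Here $Q_k$ is the Lagrange polynomial that makes

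$$
a_k(0)=0,\qquad a_k(\omega_0)=1,\qquad a_k(l\theta)=\alpha_{k,l}\quad(1\le l\le\lambda^+).
$$

Put $a_0=a_1$. The degrees in $e_s$ are at most some $L=\mathrm{poly}$ that does not depend on $\delta$. Choose an integer $1/\delta=\mathrm{poly}$ such that $12\Lambda L\delta\le1$ and $\delta|z|\le1/4$ for all $z\in Z'$. Then $|e_z-e_{z'}|\ge\delta|z-z'|/2$ for $z,z'\in Z'$, so the interpolation nodes are distinct.

All these functions vanish at 0, so they have the form (3). They satisfy (C3) and (C4). With $\mu'=(\mu_*,\dots,\mu_*)$, the derivative in (8) therefore equals $C\Phi$.

The separation bounds give $\|\mu\|,\|\mu'\|,|C|,|C|^{-1}\le2^{\rm poly}$. The exponents and coefficients of the three densities are fixed algebraic numbers. Hence $\mu$, $\mu'$ and $C$ can be computed to polynomially many bits in polynomial time. By (5) and Cauchy's estimates, the left-hand side of (8) has Lipschitz constant $2^{\rm poly}$ in $(\mu,\mu')$ on the relevant ball. We may thus round all entries to complex rationals, rounding equal entries equally.

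*Reduction to non-negative vectors.* Write $\mu=\sum_{j=0}^3\mathrm i^j\mu^{[j]}$ with non-negative $\mu^{[j]}$, using the positive and negative parts of the real and imaginary parts. Do the same for $\mu'$, and put

$$
\mu(x,y)=\sum_{j=0}^3x^j\big(\mu^{[j]}+y\,\mu'^{[j]}\big).
$$

The polynomial $P_n(\mu(x,y))$ has degree at most $3n$ in $x$ and at most $n$ in $y$. We need its coefficient of $y$ at $x=\mathrm i$. Interpolation from the points $\{0,\dots,3n\}\times\{0,\dots,n\}$ gives this coefficient and magnifies errors by at most $2^{\rm poly}$. It remains to compute $P_n(\hat\mu)$ for non-negative rational $\hat\mu$ with $\|\hat\mu\|\le\beta$, where $1\le\beta\le2^{\rm poly}$.

*Reduction to genuine systems.* For $0\le p\le1/\beta$, the vector $p\hat\mu$ describes probability distributions, and the total load is at most $\Lambda h\le1/12$. Let $F(p)$ be the mean AoI of this system. By Lemmas 1 and 2, $F(p)$ is an affine function of $p$ plus $\sum_jp^jP_j(\hat\mu)$. Since $n\ge2$, the bound (5) shows that for $n\beta\varepsilon\le1/2$,

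$$
\Big|\frac1{n!\,\varepsilon^n}\sum_{j=0}^n(-1)^{n-j}\binom njF(j\varepsilon)-P_n(\hat\mu)\Big|\le(2n\beta)^{n+1}\varepsilon .
$$

Take $\varepsilon=2^{-\rm poly}$ and ask the oracle for each $F(j\varepsilon)$ to within $\varepsilon^{n+1}$. This gives $P_n(\hat\mu)$ to the required accuracy, using queries of polynomial length.

Finally, suppose that $\alpha_{k,l}$ does not depend on $k$. Then $a_0=\dots=a_m$, and every step above treats all sources alike. In each query, all sources therefore have the same service time distribution. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, pp. 2731–2735, 2012.

[2] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

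[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, pp. 1807–1827, 2019.

[4] M. Moltafet, M. Leinonen, and M. Codreanu, "On the age of information in multi-source queueing models," *IEEE Trans. Commun.*, vol. 68, no. 8, pp. 5003–5017, 2020.

[5] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167, 2024.

[6] Y. Inoue and M. Mandjes, "Characterizing the age of information with multiple coexisting data streams," arXiv:2404.15623, 2024.

[7] T. Takine and T. Hasegawa, "The workload in the MAP/G/1 queue with state-dependent services: Its application to a queue with preemptive resume priority," *Stochastic Models*, vol. 10, 1994.

[8] S. L. Albin, "Approximating a point process by a renewal process, II: Superposition arrival processes to queues," *Oper. Res.*, vol. 32, no. 5, 1984.

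[9] G. Louth, M. Mitzenmacher, and F. Kelly, "Computational complexity of loss networks," *Theoret. Comput. Sci.*, vol. 125, 1994.

[10] J. Kleinberg, Y. Rabani, and É. Tardos, "Allocating bandwidth for bursty connections," *SIAM J. Comput.*, vol. 30, 2000.

[11] B. Moseley, K. Pruhs, M. Uetz, and R. Zhou, "Minimizing completion times of stochastic jobs on parallel machines is hard," arXiv:2601.17425, 2026.

[12] M. I. Reiman and B. Simon, "Open queueing systems in light traffic," *Math. Oper. Res.*, vol. 14, 1989.

[13] B. Błaszczyszyn, "Factorial moment expansion for stochastic systems," *Stochastic Process. Appl.*, vol. 56, 1995.

[14] L. G. Valiant, "The complexity of enumeration and reliability problems," *SIAM J. Comput.*, vol. 8, 1979.

[15] L. G. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, 1979.

[16] R. Curticapean, "Block interpolation: A framework for tight exponential-time counting complexity," arXiv:1511.02910.

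[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[18] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.
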